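# A Direct Proof of Zero-Shot Safety for Pessimistic Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that meets a safety budget in simulation may exceed it on the real system. As et al. (2025) prove that this cannot happen once the simulated cost is penalized by the Wasserstein distance to the real dynamics. Their proof rests on occupancy measures and a telescoping identity. We give a proof that uses neither: a single Bellman step shows that the largest underestimate $m\ge0$ of the real cost value satisfies $m\le\gamma m$, and is therefore zero. The argument is self-contained, allows unbounded penalties, and bounds the real cost from every state in every simulator. A two-state example shows that its penalty coefficient is optimal.

## 1 Introduction

Simulators let reinforcement learning (RL) agents make mistakes without causing damage. A constraint checked in simulation, however, is checked against the wrong dynamics. Averaging over randomized simulators does not resolve this, since all of them may err in the same direction.

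SPiDR (As et al., 2025) responds by charging the agent for the mismatch at each state and action it visits. Its main result, Theorem 4.2 of that paper, states that solutions of the penalized problem are safe in the real environment. The proof expresses the gap between real and simulated cost exactly, as an integral against an occupancy measure. It then bounds the integrand and converts the result back into a penalized cost.

Safety depends only on the *sign* of the gap between the real cost and the penalized simulated cost, and this sign can be found without computing the gap. The penalty pays for the model error of the current step. Any underestimate must therefore be inherited from the next state, and is discounted on the way. The largest underestimate is then at most $\gamma$ times itself.

**Our contribution.**

- We prove the safety theorem of SPiDR with one chain of inequalities (Appendix B). Its only inputs are the Bellman equation and the definition of the Wasserstein distance.
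- We show that the resulting penalty coefficient $\gamma L_C$ cannot be lowered. The same example settles what remains true when the Lipschitz constant and the Wasserstein distance are measured in different norms (Appendix A).
- Independently of the main proof, we derive the auxiliary variance bound of As et al. in a few lines (Appendix C).

## 2 Related Works

**Telescoping proofs.** The closest predecessor of the theorem is the conservative bound of MOPO (Yu et al., 2020, Section 4.1). It treats rewards in a single model and already has the coefficient $\gamma L$ for $L$-Lipschitz values. Its proof uses a telescoping lemma adapted from Luo et al. (2019), and As et al. (2025) follow the same route for costs under domain randomization. Zhu et al. (2026, Appendix C.5) also obtain Wasserstein bounds from an exact identity for the value gap. Our proof needs no such identity.

**Norm bounds.** The sensitivity of values to the dynamics is studied by Müller (1997) and in the simulation lemma of Kearns and Singh (2002). A familiar short argument bounds a norm of the value error by the one-step error plus a fraction of that same norm (see Lobel and Parr, 2024, Appendix A; Bozkurt et al., 2024, Lemma 2). It replaces the local model error by a supremum over states, so it does not justify a state-dependent penalty. We borrow its self-bounding step, but apply it on one side only and after adding the penalty. The local error then cancels before any supremum is taken.

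**Monotonicity arguments.** Our proof uses two classical facts: Bellman operators preserve order, and they discount additive constants (Blackwell, 1965; Denardo, 1967; Bertsekas, 2022). Letting a bonus absorb the one-step error of the *true* value function is also a known idea. Strehl and Littman (2008) use it in an induction over value iteration, and Xu et al. (2021, Lemma 4.2) in an induction over a finite horizon. These are the arguments closest to ours, and we claim no new comparison principle. We use the idea in a form that needs no iterates or convergence theorem, and that applies directly to the general state spaces and unbounded penalties of SPiDR.

## 3 Problem Setting

**Constrained Markov decision process.** We consider a CMDP with states $\mathcal S\subseteq\mathbb R^k$, actions $\mathcal A$, bounded reward $r$, cost $c:\mathcal S\times\mathcal A\to[0,c_{\max}]$, discount $\gamma\in[0,1)$, initial distribution $\rho$ and budget $d>0$. The class of stationary randomized policies is $\Pi^{\mathrm s}$. All sets, kernels, costs and penalties are taken to be measurable. For dynamics $p$, a policy $\pi\in\Pi^{\mathrm s}$ and any cost $g\ge0$, define

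$$V_g^{p,\pi}(s)\triangleq\mathbb E_{p,\pi}\Big[\sum_{t\ge0}\gamma^t g(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,\infty].$$

Let $C_p(\pi)\triangleq\mathbb E_{s\sim\rho}V_c^{p,\pi}(s)$, and let $J_p(\pi)$ be the expected discounted reward. We write $(pf)(s,a)\triangleq\mathbb E_{s'\sim p(\cdot\mid s,a)}f(s')$, and $\mathbb E_\pi$ for the average over $a\sim\pi(\cdot\mid s)$. Splitting off the term $t=0$ gives the Bellman equation

$$V_g^{p,\pi}=\mathbb E_\pi\big[g+\gamma\,pV_g^{p,\pi}\big].\tag{1}$$

All terms are nonnegative, so (1) holds even when the value is infinite.

**Safe sim-to-real transfer.** The real dynamics are $p^\star$. The simulators are $\hat p_\xi$, with $\xi\in\Xi$ drawn from a distribution $\mu$. A policy is *safe* if $C_{p^\star}(\pi)\le d$. Fix any norm on $\mathbb R^k$. The Wasserstein discrepancy is

$$D_W(\hat p_\xi,p^\star)(s,a)\triangleq\inf\mathbb E\|X-Y\|,$$

where the infimum is over couplings of $X\sim p^\star(\cdot\mid s,a)$ and $Y\sim\hat p_\xi(\cdot\mid s,a)$. Set $\Delta\triangleq\sup_{\xi\in\Xi}D_W(\hat p_\xi,p^\star)$.

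**Assumption 3.1.** The function $\Delta$ is finite at each $(s,a)$. For each $\pi\in\Pi^{\mathrm s}$, the real cost value $V_c^{p^\star,\pi}$ is $L_C$-Lipschitz in the chosen norm.

This is part of Assumptions B.2 and B.3 of As et al. (2025). They also require reward values and simulated values to be Lipschitz, which we do not need. We discuss their choice of norms in Section 5.

## 4 Safe Transfer from One Bellman Step

### 4.1 A Pointwise Upper Bound

We first compare the real system with one simulator.

**Lemma 4.1.** *Under Assumption 3.1, let $\pi\in\Pi^{\mathrm s}$, $\xi\in\Xi$ and $\tilde c\ge c+\gamma L_C\,D_W(\hat p_\xi,p^\star)$. Then*

$$V_c^{p^\star,\pi}(s)\le V_{\tilde c}^{\hat p_\xi,\pi}(s)\qquad\text{for every }s\in\mathcal S.$$

Each penalized simulator is thus pessimistic on its own, whatever the initial state. The reason is that if the inequality holds up to an additive constant $m$, then by (1) it holds up to $\gamma m$. The complete proof is in Appendix B.1.

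### 4.2 Safety Guarantee

For a coefficient $\beta\ge0$, let $\tilde c\triangleq c+\beta\Delta$ and $\widetilde C_{\hat p_\xi}(\pi)\triangleq\mathbb E_{s\sim\rho}V_{\tilde c}^{\hat p_\xi,\pi}(s)$. The penalized CMDP is

$$\max_{\pi\in\Pi^{\mathrm s}}\ \mathbb E_{\xi\sim\mu}J_{\hat p_\xi}(\pi)\quad\text{s.t.}\quad\mathbb E_{\xi\sim\mu}\widetilde C_{\hat p_\xi}(\pi)\le d.\tag{2}$$

**Theorem 4.2.** *Under Assumption 3.1, let $\beta\ge\gamma L_C$. Every feasible policy $\tilde\pi$ of (2), and in particular every solution, satisfies $C_{p^\star}(\tilde\pi)\le d$. The same holds for any cost $\tilde c\ge c+\gamma L_C\Delta$.*

The proof, in Appendix B.2, averages Lemma 4.1. Taking $\beta=\gamma L_C/(1-\gamma)$, as in Equation (4) of As et al., gives their Theorem 4.2. Their appendix integrates the penalty against a normalized occupancy measure, which amounts to the smaller per-step coefficient $\beta=\gamma L_C$. The statement above covers both versions.

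## 5 Discussion

**What has been removed?** Every proof discussed in Section 2 bounds the error of one transition, and so does ours. The proofs of MOPO and SPiDR must also:

1. construct the occupancy measure;
2. establish the telescoping identity by summing over time and passing to a limit;
3. identify the resulting integral with the penalized cost.

We replace these three steps by $m\le\gamma m$. We also make no appeal to Kantorovich–Rubinstein duality or to a fixed-point theorem. The usual contraction theorem on bounded functions would not apply directly in any case, since $\tilde c$ may be unbounded and its value infinite.

**Is the intermediate bound of SPiDR lost?** No. Apply Lemma 4.1 with $\tilde c=c+\gamma L_C D_W(\hat p_\xi,p^\star)$ and average over $\rho$ and $\mu$:

$$C_{p^\star}(\pi)\le\mathbb E_{\xi\sim\mu}C_{\hat p_\xi}(\pi)+\gamma L_C\,\mathbb E_{\xi\sim\mu}\mathbb E_{\hat p_\xi,\pi}\sum_{t\ge0}\gamma^tD_W(\hat p_\xi,p^\star)(s_t,a_t).$$

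This is Lemma 4.1 of As et al., with the definition of their occupancy measure written out.

**Must the norms agree?** As et al. state Lipschitz continuity in the 1-norm (Assumption B.2) but define $D_W$ with the 2-norm (Definition C.1). Their proof treats the two as the same, and Theorem 4.2 covers either common choice.

Our results also decide the literal, mixed reading. Since $\|x\|_1\le\sqrt k\,\|x\|_2$, Theorem 4.2 gives safety for $\beta\ge\gamma\sqrt k\,L_C$. This includes their coefficient $\gamma L_C/(1-\gamma)$ whenever $(1-\gamma)\sqrt k\le1$. For all other $k$ and $\gamma\in(0,1)$, the mixed statement is false by Example A.1.

## 6 Conclusions

The safety guarantee of SPiDR follows from one Bellman step applied to the largest underestimate of the real cost. The proof gives a pointwise bound with the optimal coefficient, and domain randomization enters only through a final average. As in the original theorem, the penalty involves the unknown real dynamics. A computable surrogate inherits the guarantee whenever it dominates $\gamma L_C\Delta$, but checking this requires information about the real system.

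# Appendix

## A Failure Modes of Smaller Penalties

**Example A.1.** *For every $\gamma\in(0,1)$ and $k\ge1$, there is a two-state instance with the following properties.*

1. *Assumption 3.1 holds, and for each $0\le\beta<\gamma L_C$ there is a budget at which the solution of (2) is unsafe.*
2. *If $L_C$ is instead measured in the 1-norm and $D_W$ in the 2-norm, the same failure occurs for each $0\le\beta<\gamma\sqrt k\,L_C$.*

*Proof.* Let $z=(1,\dots,1)\in\mathbb R^k$ and $\mathcal S=\{0,z\}$, with one action, one simulator and initial state $0$. Set $r=0$, $c(0)=0$ and $c(z)=1$. The simulator always moves to $0$, and the real system always moves to $z$.

The simulated cost value is $c(s)$ and the real one is $c(s)+\gamma/(1-\gamma)$. Both have Lipschitz constant $1/\|z\|$, and $\Delta\equiv\|z\|$. The only policy has

$$\widetilde C_{\hat p}=\frac{\beta\Delta}{1-\gamma},\qquad C_{p^\star}=\frac{\gamma}{1-\gamma}.$$

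If $\beta<\gamma/\Delta$, any budget strictly between these numbers makes the policy feasible and unsafe. With a common norm, $\gamma/\Delta=\gamma L_C$. With mixed norms, $L_C=1/k$ and $\Delta=\sqrt k$, so $\gamma/\Delta=\gamma\sqrt k\,L_C$. ∎

## B Proofs

### B.1 Proof of Lemma 4.1

Write $V=V_c^{p^\star,\pi}$ and $U=V_{\tilde c}^{\hat p_\xi,\pi}$. Every coupling $(X,Y)$ of the real and simulated next states satisfies $\mathbb EV(X)-\mathbb EV(Y)\le L_C\,\mathbb E\|X-Y\|$. Taking the infimum over couplings gives

$$p^\star V\le\hat p_\xi V+L_C\,D_W(\hat p_\xi,p^\star).\tag{3}$$

Let $m\triangleq\max\{0,\sup_s(V(s)-U(s))\}$, the least nonnegative constant with $V\le U+m$. It is finite because $V\le c_{\max}/(1-\gamma)$ and $U\ge0$. At every state,

$$V=\mathbb E_\pi[c+\gamma\,p^\star V]\ \le\ \mathbb E_\pi[\tilde c+\gamma\,\hat p_\xi V]\ \le\ \mathbb E_\pi[\tilde c+\gamma\,\hat p_\xi U]+\gamma m=U+\gamma m.$$

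The two equalities are (1). The first inequality is (3) together with the hypothesis on $\tilde c$, and the second is $V\le U+m$. By minimality $m\le\gamma m$, so $m=0$. ∎

### B.2 Proof of Theorem 4.2

A cost $\tilde c\ge c+\gamma L_C\Delta$ meets the hypothesis of Lemma 4.1 for every $\xi$. Averaging the lemma over $s\sim\rho$ and $\xi\sim\mu$, and using feasibility of $\tilde\pi$, gives

$$C_{p^\star}(\tilde\pi)\le\mathbb E_{\xi\sim\mu}\widetilde C_{\hat p_\xi}(\tilde\pi)\le d.\qquad∎$$

## C Bounding the Discrepancy by $\upsilon(s,a)$

This appendix is not used above. Fix $(s,a)$, use the Euclidean norm, and let $p_\mu\triangleq\mathbb E_{\xi\sim\mu}\hat p_\xi$. For sampled next states $s_1,\dots,s_n$ with mean $\bar s$, the ensemble variance is $\upsilon\triangleq\frac1n\sum_i\|s_i-\bar s\|^2$.

To support $\upsilon$ as a practical penalty, As et al. (2025, Appendix C) prove that, with high probability, $\Delta\le C_1\upsilon+C_2\varepsilon+\sqrt{C_3/n}+C_4/n$ for suitable constants. Under their assumptions, restated below, a bound of this form needs no concentration argument.

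**Lemma C.1.** *Suppose that $\mathcal S$ has diameter $d_s<\infty$, that $\mathrm{KL}(p^\star,p_\mu)\le\varepsilon$ and $\mathrm{KL}(\hat p_\xi,p_\mu)\le\varepsilon$ for all $\xi$, and that $\frac1n\sum_i\|s_i-\bar s\|\ge c_3>0$. Then*

$$\Delta\le\frac{2}{c_3}\,\upsilon+\frac{d_s^2}{4c_3}\,\varepsilon.$$

The coefficient $2/c_3$ is the one obtained in their proof, and the sampling terms are absent. Our coefficient of $\varepsilon$ can be larger than their $\frac43d_s+2c_3$.

*Proof.* Pinsker's inequality states that $\mathrm{TV}(P,Q)\triangleq\sup_A|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P,Q)/2}$ (Tsybakov, 2009, Lemma 2.5). By the triangle inequality, $\mathrm{TV}(\hat p_\xi,p^\star)\le\sqrt{2\varepsilon}$ for every $\xi$. A coupling that leaves the common mass in place moves mass $\mathrm{TV}(\hat p_\xi,p^\star)$ by a distance of at most $d_s$. Hence

$$\Delta\le d_s\sqrt{2\varepsilon}\le2c_3+\frac{d_s^2\varepsilon}{4c_3}\le\frac{2}{c_3}\upsilon+\frac{d_s^2\varepsilon}{4c_3}.$$

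The second step is the AM–GM inequality. The third uses $\upsilon\ge c_3^2$, which follows from Jensen's inequality. ∎
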